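\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tr}{^{\sf T}}

\title{Second-Order Approximation of Smooth Control Systems\\
with a Uniform Mesh and $n$ Free Switch Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study autonomous control systems in $\R^n$ with a compact control set and
no state constraints. The dynamics are assumed to be bounded, with a bounded
and Lipschitz continuous state derivative. We prove that the terminal state of
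every relaxed trajectory is reached, to within $\Oh(h^2)$, by a piecewise
constant control that switches only on a uniform mesh of width $h$ and at $n$
or fewer additional points. The additional points are unnecessary when the
velocity sets are convex. They are also unnecessary, for any control set, when
the goal is the optimal value of a free endpoint problem whose objective has a
bounded Lipschitz gradient. The vector fields need not commute, the control
need not enter linearly, and nothing is assumed about the structure of an
optimal control. In particular, for control-affine problems of this kind with
box constraints, bang-bang controls with $k$ switch points come within
$\Oh(k^{-2})$ of the optimal value, even in the presence of singular arcs or
chattering. The order two and the number $n$ are best possible. The proof
rests on a random sampling of the control for which the accumulated commutator
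error cancels in the mean.
\end{abstract}

\section{Introduction}
This paper concerns the control problem
\begin{equation}\label{CP}
\min\; C(x(T)) \quad \mbox{subject to} \quad
\dot{x}(t) = f(x(t), u(t)), \quad x(0) = x_0, \quad u(t) \in \U,
\end{equation}
where $T$ is fixed, the state $x(t)$ lies in $\R^n$, the control $u$ is
measurable, and $\U \subset \R^m$ is nonempty and compact. The set $\U$ may be
finite. We write $x_u$ for the state generated by $u$ and $V$ for the infimum
in (\ref{CP}). A \emph{relaxed trajectory} is an absolutely continuous
solution of $\dot{x} \in \operatorname{conv} f(x, \U)$, $x(0) = x_0$.

The Switch Point Algorithm of Aghaee and Hager \cite{AH}, extended to terminal
constraints in \cite{Hager23}, treats problems whose optimal control consists
of finitely many bang and singular arcs. Once the form of each arc is known,
it minimizes the objective over the times at which the arcs meet. This
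presupposes a structure that an optimal control need not have. Switch points
can accumulate, and by a result of Sussmann, every measurable function with
values in $[-1,1]$ is a time-optimal control for some smooth system (see the
discussion in \cite{BS}). We therefore ask how much is lost by allowing only
$k$ switch points when nothing is known about the solution, and how many of
these points really have to be free to move.

The answer is that the loss is $\Oh(k^{-2})$, and that all but $n$ of the
switch points can be placed on a uniform mesh. Our only hypothesis is the
following.
\smallskip

\noindent{\bf Smoothness.}
The function $f$ is continuous on $\R^n \times \U$ and differentiable in its
first argument, and there is a constant $M$ such that
\begin{equation}\label{smooth}
\|f(\chi,\omega)\| \le M, \quad \|\nabla_x f(\chi,\omega)\| \le M, \quad
\|\nabla_x f(\chi,\omega) - \nabla_x f(\chi',\omega)\| \le M\|\chi-\chi'\|
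\end{equation}
for all $\chi, \chi' \in \R^n$ and $\omega \in \U$. The objective $C$ is
differentiable, and $\nabla C$ is bounded by $M$ and Lipschitz continuous with
constant $M$.
\smallskip

If the relaxed trajectories stay in a bounded set, then local bounds suffice,
since $f$ and $C$ can be multiplied by a cutoff function. Running costs and
time dependence with the same smoothness are included by adding state
variables.

A \emph{step control} is a right continuous, piecewise constant function from
$[0,T]$ to $\U$ with finitely many discontinuities, which are its \emph{switch
points}. Given an integer $N \ge 1$, let $h = T/N$. A \emph{mesh control} is a
step control whose switch points are all multiples of $h$.

\begin{theorem}\label{main}
Suppose that Smoothness holds. There is a constant $c$, depending only on $n$,
$M$, and an upper bound for $T$, such that the following statements hold for
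every relaxed trajectory $x$ and every $N \ge 1$.
\begin{itemize}
\item[\rm (a)] There is a step control $v$, with at most $n$ switch points
that are not multiples of $h$, such that
\begin{equation}\label{mainbound}
\|x_v(T) - x(T)\| \le ch^2 \quad \mbox{and} \quad \|x_v - x\|_\infty \le ch .
\end{equation}
\item[\rm (b)] If $f(\chi, \U)$ is convex for every $\chi$, then
$(\ref{mainbound})$ holds for some mesh control $v$.
\item[\rm (c)] With or without convexity, there is a mesh control $v$ such
that
\[
C(x_v(T)) \le C(x(T)) + ch^2 \quad \mbox{and} \quad
\|x_v - x\|_\infty \le ch .
\]
Hence the minimum of $(\ref{CP})$ over mesh controls is at most $V + ch^2$.
\end{itemize}
\end{theorem}

Part (b) says that the set reachable with mesh controls is within Hausdorff
distance $\Oh(h^2)$ of the exact reachable set. For finite $\U$, part (c) says
that the gap between a mixed-integer control problem on a mesh and its
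continuous relaxation is $\Oh(h^2)$.

We now compare Theorem~\ref{main} with earlier work. The estimates that we
know at this level of generality are of first order. In mixed-integer control,
the sum-up rounding theorem of Sager, Bock, and Diehl \cite{SBD} produces a
mesh control whose state and objective are within $\Oh(h)$ of the relaxed
ones. In dynamic programming, first-order bounds for the value function go
back to Capuzzo Dolcetta and Ishii \cite{CDI}; see Alla and Mayer \cite{AM}
for a recent treatment of finite horizon problems.

Higher order has required additional structure. Veliov \cite{Veliov92}
obtained second order for linear differential inclusions. Dontchev, Hager, and
Veliov \cite{DHV} obtained second order for Runge--Kutta schemes under a
coercivity condition and a regularity condition on the optimal control. The
schemes of Falcone and Ferretti \cite{FF} and of Gr\"une and Kloeden \cite{GK}
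attain high order provided that the effect of a measurable control on one time
step can be reproduced accurately enough by the discrete controls.

The closest result is that of Veliov \cite{Veliov97}. It applies to
control-affine systems with a convex control set, under a commutativity-type
condition on the controlled vector fields. Without any regularity of the
optimal control, it gives order $2$ for the optimal value and for convex
reachable sets, and order $3/2$ for nonconvex reachable sets. Krastanov and
Veliov \cite{KV} constructed a second-order scheme for two noncommuting
fields, using an explicit description of the reachable set of the nonholonomic
integrator. Theorem~\ref{main} removes the commutativity condition and raises
the order $3/2$ to $2$ while keeping one control value per mesh interval. For
the optimal value it also removes convexity and linearity in the control. A
related phenomenon is known in group theory: Stoll \cite{Stoll} showed that in
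a two-step nilpotent Lie group, a path along finitely many generators can be
replaced by one with a bounded number of pieces. Applied on short time
intervals, this idea offers another route to the rate $k^{-2}$ when $\U$ is
finite and all the switch points are free, with a constant that depends on the
number of elements of $\U$.

The obstacle to second order is the following. Replacing a control by a
constant on one mesh interval creates an error of size $h^2$ along the Lie
brackets of the vector fields, and there are $T/h$ intervals. We make no
attempt to remove these errors one at a time. Instead, we form a mesh control
from the values of the given control at $N$ random times. The accumulated
bracket error is then an iterated integral of the sampling discrepancy. Its
mean is governed by the way the covariance of the discrepancy changes in time.
We superimpose a random change of speed whose covariance changes in the
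opposite way, and this cancels the mean. Finally, we splice $n+1$ outcomes of
the random control into a single deterministic one.

Section~\ref{expansion} derives an expansion for the terminal state.
Section~\ref{sampling} constructs the random sample, and Section~\ref{random}
uses it to prove part (c) of Theorem~\ref{main}. Parts (a) and (b) are proved
in Section~\ref{terminal}. Section~\ref{applications} gives consequences for
switch point optimization, total variation regularization, and dynamic
programming. The examples of Section~\ref{examples} show that the theorem is
sharp.

\medskip
\noindent{\bf Notation and Terminology.}
We use the Euclidean norm for vectors and the induced norm for matrices, and
$\|\cdot\|_\infty$ is the supremum of the norm over time. The identity matrix
is $I$, and $P \preceq Q$ means that $Q-P$ is positive semidefinite.
Expectation is denoted by $\E$. A \emph{cell} is one of the intervals
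$[(j-1)h, jh)$, $1 \le j \le N$. A piecewise continuous function has finitely
many discontinuities, is right continuous, and has left limits. The letter $c$
and the symbol $\Oh$ refer to constants that depend only on $n$, $M$, and an
upper bound for $T$, except in Section~\ref{sampling}, where they depend only
on the dimension $d$ used there. In particular, no constant depends on the
number of switch points of the control being approximated.

\section{Expansion of the Terminal State}\label{expansion}
The first lemma compares two differential equations whose right sides are
close after integration in time. They need not be close pointwise.

\begin{lemma}\label{expand}
Let $0 < S \le 2T$, and let $g$ and $\tilde{g}: [0,S] \times \R^n \to \R^n$ be
piecewise constant in time. Suppose that $g(t,\cdot)$ and $\tilde{g}(t,\cdot)$
satisfy the bounds $(\ref{smooth})$ for each $t$. Let $x$, $\tilde{x}$, and
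$\Phi$ solve
\[
\dot{x} = g(t,x), \quad \dot{\tilde{x}} = \tilde{g}(t,\tilde{x}), \quad
\dot{\Phi} = \nabla_x g(t,x)\Phi, \quad x(0) = \tilde{x}(0), \quad \Phi(0) = I .
\]
Define
\[
a(t) = \Phi(t)^{-1}(\tilde{g}-g)(t,x(t)), \qquad
A(t) = \Phi(t)^{-1}(\nabla_x\tilde{g}-\nabla_x g)(t,x(t))\,\Phi(t),
\]
and let $\alpha(t) = \int_0^t a$ and $\Gamma(t) = \int_0^t A$. If
$\|\alpha\|_\infty \le \epsilon$ and $\|\Gamma\|_\infty \le \epsilon$, then
$\|\tilde{x} - x\|_\infty \le c\epsilon$ and
\begin{equation}\label{twoterm}
\tilde{x}(S) - x(S) =
\Phi(S)\left[\alpha(S) + \int_0^S A(t)\alpha(t)\,dt\right] + \Oh(\epsilon^2).
\end{equation}
\end{lemma}

\begin{proof}
The matrices $\Phi$, $\Phi^{-1}$, and $A$ are bounded by $c$. The function
$e = \Phi^{-1}(\tilde{x}-x)$ satisfies $e(0) = 0$ and
\begin{equation}\label{edot}
\dot{e} = a + Ae + R, \qquad
R = \Phi^{-1}\big[\tilde{g}(t,\tilde{x}) - \tilde{g}(t,x)
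- \nabla_x\tilde{g}(t,x)(\tilde{x}-x)\big].
\end{equation}
By (\ref{smooth}), $\|R\| \le c\|e\|$ and $\|R\| \le c\|e\|^2$. The first of
these bounds gives $\|e(t)\| \le \epsilon + c\int_0^t\|e\|$, so
$\|e\|_\infty \le c\epsilon$ by Gronwall's inequality. The second then gives
$\|R\|_\infty \le c\epsilon^2$. The difference $\zeta = e - \alpha$ satisfies
$\zeta(0) = 0$ and $\|\dot{\zeta}\| = \|Ae+R\| \le c\epsilon$. Integrating by
parts,
\[
\int_0^S A\zeta\,dt = \Gamma(S)\zeta(S) - \int_0^S \Gamma\dot{\zeta}\,dt
= \Oh(\epsilon^2).
\]
We obtain (\ref{twoterm}) by integrating (\ref{edot}) with
$Ae = A\alpha + A\zeta$.
\end{proof}

By the relaxation theorem \cite[Chap.~2]{AC}, every relaxed trajectory is a
uniform limit of states generated by measurable controls. Every measurable
control is an almost everywhere limit of step controls, and the associated
states converge uniformly. Hence every relaxed trajectory is within $h^2$ of
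the state of some step control, and it suffices to prove Theorem~\ref{main}
when $x = x_u$ for a step control $u$. We fix such a $u$ through the end of
Section~\ref{terminal}.

Let $\Phi$ solve $\dot{\Phi} = \nabla_x f(x,u)\Phi$, $\Phi(0) = I$, and define
\[
F(t,\omega) = \Big(\Phi(t)^{-1}f(x(t),\omega),\;
\Phi(t)^{-1}\nabla_x f(x(t),\omega)\Phi(t)\Big),
\]
which we regard as a vector in $\R^{n+n^2}$. By Smoothness, $F$ is bounded by
$c$ and is Lipschitz continuous in $t$ with constant $c$, uniformly in
$\omega$. For a step control $v$, set
\[
(a_v, A_v)(t) = F(t,v(t)) - F(t,u(t)), \quad
(\alpha_v,\Gamma_v)(t) = \int_0^t (a_v,A_v), \quad
\delta(v) = \|(\alpha_v,\Gamma_v)\|_\infty ,
\]
and let $\psi_v = a_v + A_v\alpha_v$.

\begin{corollary}\label{local}
For any step control $v$, we have $\|x_v - x\|_\infty \le c\,\delta(v)$ and
\begin{equation}\label{additive}
x_v(T) = x(T) + \Phi(T)\int_0^T \psi_v\,dt + \Oh(\delta(v)^2).
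\end{equation}
If two step controls $v$ and $w$ agree on an interval $J$, then
\begin{equation}\label{locality}
\left\|\int_J (\psi_v - \psi_w)\,dt\right\| \le
2\delta(v)\big(\delta(v) + \delta(w)\big).
\end{equation}
\end{corollary}

\begin{proof}
The first assertion is Lemma~\ref{expand} with $g = f(\cdot,u(t))$ and
$\tilde{g} = f(\cdot,v(t))$. On $J$ we have $a_v = a_w$ and $A_v = A_w$. Thus
$\alpha_v - \alpha_w$ is constant on $J$, and
$\psi_v - \psi_w = A_v(\alpha_v-\alpha_w)$ there. Since
$\|\int_J A_v\| \le 2\delta(v)$, (\ref{locality}) follows.
\end{proof}

\section{Balanced Sampling}\label{sampling}
This section does not involve the control system. Let
$\xi : [0,N] \to \R^d$ be a piecewise continuous function such that
\begin{equation}\label{xi}
\|\xi(\tau)\| \le 2 \quad \mbox{and the first component of $\xi(\tau)$ is $1$,
for all } \tau .
\end{equation}
A \emph{sample} is a set of exactly $N$ points
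$0 < \tau_1 < \cdots < \tau_N < N$. Its \emph{discrepancy} is
\begin{equation}\label{disc}
y(\tau) = \sum_{\tau_j \le \tau} \xi(\tau_j) - \int_0^\tau \xi .
\end{equation}
For right continuous functions $y, z: [0,N] \to \R^d$ of bounded variation,
let $\bar{y}(\tau)$ be the average of $y(\tau)$ and the left limit $y(\tau-)$,
and define the $d \times d$ matrix
\[
\I(y,z) = \int_{(0,N]} \bar{y}\; dz\tr .
\]
If $y(0) = z(0) = 0$, then integration by parts takes the form
\begin{equation}\label{parts}
\I(y,z) + \I(z,y)\tr = y(N)z(N)\tr .
\end{equation}
The same identity holds with $N$ replaced by any $\tau \le N$.

Our goal is a random sample for which $y$ is bounded, $y(N)$ has mean zero,
and $\I(y,y)$ has bounded mean. Boundedness of $y$ alone only gives
$\I(y,y) = \Oh(N)$. Two lemmas are needed. The first uses the sliding window
argument of B\'ar\'any and Grinberg \cite{BG}, in the randomized form known in
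survey sampling as the cube method \cite{CT, DT}. We include the proof. Set
$K = 2d+6$.

\begin{lemma}\label{round}
Let $\lambda : [0,N] \to [0,2]$ be measurable with $\int_0^N \lambda = N$.
There is a random sample such that
\begin{equation}\label{unbiased}
\E \sum_{j=1}^N \varphi(\tau_j) = \int_0^N \varphi\lambda
\end{equation}
for every bounded Borel function $\varphi$, and such that
\begin{equation}\label{residual}
r(\tau) = \sum_{\tau_j \le \tau} \xi(\tau_j) - \int_0^\tau \lambda\xi
\end{equation}
satisfies $\|r\|_\infty \le K$ for every outcome.
\end{lemma}

\begin{proof}
Partition $[0,N)$ into consecutive intervals $J_1, \ldots, J_k$ of length at
most $1/2$, on each of which $\xi$ differs by at most $1/N$ from one of its
values $\xi^i$. The numbers $\lambda_i = \int_{J_i}\lambda$ lie in $[0,1]$ and
sum to $N$. We round the vector $w = (\lambda_1, \ldots, \lambda_k)$ in a
sequence of random moves.

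Call an entry of $w$ fractional if it lies in $(0,1)$. Given a nonzero vector
$p$ supported on the fractional entries, let $\theta_+$ and $\theta_-$ be the
largest positive numbers for which $w + \theta_+p$ and $w - \theta_-p$ lie in
$[0,1]^k$. A move along $p$ replaces $w$ by $w+\theta_+p$ with probability
$\theta_-/(\theta_+ + \theta_-)$, and by $w - \theta_-p$ otherwise. A move has
mean zero, leaves the entries $0$ and $1$ unchanged, and reduces the number of
fractional entries.

As long as more than $d$ entries are fractional, move along a vector $p \ne 0$
that is supported on the first $d+1$ fractional entries and satisfies
$\sum_i p_i\xi^i = 0$. By (\ref{xi}), this preserves $\sum_i w_i = N$. Once $d$
or fewer entries are fractional, move along vectors with one entry $1$, one
entry $-1$, and all other entries zero. Since $\sum_i w_i$ is an integer,
there is never exactly one fractional entry. The process therefore ends with a
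vector $w \in \{0,1\}^k$ such that $\sum_i w_i = N$ and $\E w_i = \lambda_i$.

Fix $l \le k$. While more than $d$ of the first $l$ entries are fractional,
each move is supported on the first $l$ entries and preserves
$\sum_{i\le l} w_i\xi^i$. Afterwards, at most $d$ of these entries can still
change, each by at most $1$ in all. The final vector thus satisfies
\begin{equation}\label{prefix}
\Big\|\sum_{i \le l}(w_i - \lambda_i)\xi^i\Big\| \le 2d .
\end{equation}

For each $i$ with $w_i = 1$, place one point in the interior of $J_i$ with
probability density $\lambda/\lambda_i$. This gives a sample satisfying
(\ref{unbiased}). For $\tau \in J_{l+1}$, the vector $r(\tau)$ differs from the
sum in (\ref{prefix}) by at most $N^{-1}\sum_i(w_i+\lambda_i) = 2$ due to the
variation of $\xi$ on $J_1, \ldots, J_l$, and by at most $4$ due to $J_{l+1}$.
Hence $\|r\|_\infty \le 2d+6$.
\end{proof}

Call a measurable function $\gamma : [0,N] \to \R^d$ \emph{admissible} if
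$\|\gamma\|_\infty \le 4K$ and
\[
\Sigma_\gamma(\tau) := \int_0^\tau (\gamma\xi\tr + \xi\gamma\tr)
\quad \mbox{satisfies} \quad 0 \preceq \Sigma_\gamma(\tau) \preceq K^2 I
\quad \mbox{for all } \tau .
\]
The admissible functions form a convex set containing $0$. The second lemma
shows that the mean error of the rounding is described by an admissible
function, and that the opposite error can be produced by a change of speed.

\begin{lemma}\label{compensate}
{\rm (i)} For the random sample of Lemma~$\ref{round}$, there is an admissible
$\gamma$ such that
\[
\E\,\I(r,r) = \int_0^N \gamma\xi\tr .
\]
{\rm (ii)} For every admissible $\gamma$, there is a random measurable
function $\beta : [0,N] \to [-\frac12,\frac12]$, with finitely many outcomes
and with $\E\beta(\tau) = 0$ for all $\tau$, such that
$z(\tau) = \int_0^\tau \beta\xi$ satisfies $\|z\|_\infty \le 22Kd$ for every
outcome, and
\[
\E\,\I(z,z) = -\int_0^N \gamma\xi\tr + \Oh(1).
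\]
\end{lemma}

\begin{proof}
(i) For Borel sets $B \subset [0,N]$, define the vector measure
\[
\nu(B) = \E\Big[\sum_{\tau_j \in B}\bar{r}(\tau_j) - \int_B r\lambda\Big].
\]
By (\ref{unbiased}) and the bound on $r$, we have
$\|\nu(B)\| \le 2K\int_B\lambda \le 4K|B|$. Hence $\nu$ has a density $\gamma$
with $\|\gamma\|_\infty \le 4K$. Integrating $\xi\tr$ against $\nu$ gives
\[
\E\int_{(0,\tau]}\bar{r}\;dr\tr = \int_0^\tau\gamma\xi\tr
\quad \mbox{for all } \tau .
\]
The case $\tau = N$ is the stated formula. Adding the transpose and using
(\ref{parts}), we find that $\Sigma_\gamma(\tau) = \E[r(\tau)r(\tau)\tr]$. This
matrix lies between $0$ and $K^2I$, so $\gamma$ is admissible.

(ii) Let $\Lambda = 11K\sqrt{d}$ and $G(\tau) = \Lambda^2I - \Sigma_\gamma(\tau)$.
Then $\frac34\Lambda^2I \preceq G \preceq \Lambda^2I$. Choose $q(0)$ uniformly
from the $2d$ vectors $\pm\sqrt{d}\,\Lambda e_i$, where the $e_i$ are the
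coordinate vectors, and solve
\[
\dot{q} = \beta\xi, \qquad \beta = -\gamma\tr G^{-1}q .
\]
This is the linear equation $\dot{q} = Dq$ with $D = -\xi\gamma\tr G^{-1}$. Let
$\Psi$ be its fundamental matrix, with $\Psi(0) = I$. Observe that
\[
\dot{G} = -\xi\gamma\tr - \gamma\xi\tr = DG + GD\tr, \qquad G(0) = \Lambda^2I .
\]
By uniqueness for this linear equation, $G = \Lambda^2\Psi\Psi\tr$. It follows
that $\|\Psi\| \le 1$, so that $\|q\|_\infty \le \sqrt{d}\,\Lambda = 11Kd$ and
\[
|\beta| \le 4K\cdot\frac{4}{3\Lambda^2}\cdot\sqrt{d}\,\Lambda = \frac{16}{33}
< \frac12 .
\]
Since $\E q(0) = 0$ and $\E[q(0)q(0)\tr] = \Lambda^2I$, we have $\E q = 0$ and
$\E[qq\tr] = G$ at all times. Consequently,
\[
\E\beta = 0 \quad \mbox{and} \quad \E[\beta q] = -\E[qq\tr]G^{-1}\gamma = -\gamma .
\]
Finally, $z = q - q(0)$ satisfies $\|z\|_\infty \le 22Kd$ and
\[
\I(z,z) = \int_0^N \beta q\,\xi\tr - q(0)z(N)\tr .
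\]
Taking expectations completes the proof.
\end{proof}

\begin{theorem}\label{sample}
There is a constant $L$, depending only on $d$, with the following property.
For every $N \ge 1$ and every piecewise continuous $\xi$ satisfying
$(\ref{xi})$, there is a random sample whose discrepancy $(\ref{disc})$
satisfies
\[
\|y\|_\infty \le L \mbox{ for every outcome}, \qquad \E\,y(N) = 0, \qquad
\|\E\,\I(y,y)\| \le L .
\]
\end{theorem}

\begin{proof}
We first associate a random sample with any admissible $\gamma$. Draw $\beta$
as in Lemma~\ref{compensate}(ii), and let $\beta_0 = N^{-1}\int_0^N\beta$ and
$\lambda = 1 + \beta - \beta_0$. Then $0 \le \lambda \le 2$,
$\int_0^N\lambda = N$, and $\E\lambda = 1$. Given $\beta$, draw a sample by
applying Lemma~\ref{round} to this $\lambda$. By (\ref{unbiased}),
$\E\,y(N) = 0$. The discrepancy decomposes as
\[
y = r + z - \mu, \qquad \mu(\tau) = \beta_0\int_0^\tau\xi .
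\]
The number $N\beta_0$ is the first component of $z(N)$, so the total variation
of $\mu$ is at most $2N|\beta_0| \le 44Kd$. In particular,
$\|y\|_\infty \le K + 66Kd$.

Now expand $\I(y,y)$ by bilinearity. The terms with $\mu$ in the second
argument are $\Oh(1)$, since $r$, $z$, and $\mu$ are bounded and $\mu$ has
bounded total variation. By (\ref{parts}), so are the terms with $\mu$ in the
first argument. Given $\beta$, the function $z$ is deterministic and
continuous. Hence, by (\ref{unbiased}), both
\[
\I(z,r) = \sum_j z(\tau_j)\xi(\tau_j)\tr - \int_0^N z\xi\tr\lambda
\]
and $r(N)$ have conditional mean zero. By (\ref{parts}), so does $\I(r,z)$.
Apply Lemma~\ref{compensate}(i) to each outcome of $\beta$ and average the
resulting admissible functions. This gives an admissible $\gamma^+$ such that
$\E\,\I(r,r) = \int_0^N\gamma^+\xi\tr$. Together with
Lemma~\ref{compensate}(ii), we obtain
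\begin{equation}\label{onestep}
\E\,\I(y,y) = \int_0^N(\gamma^+ - \gamma)\xi\tr + \Oh(1),
\end{equation}
where the bound on the last term does not depend on $\gamma$.

The change of speed alters the rounding error, so $\gamma^+$ need not equal
$\gamma$. We remove the difference by averaging. Define $\gamma_0 = 0$ and
$\gamma_{i+1} = \gamma_i^+$. Choose $i$ uniformly from $\{0, \ldots, N-1\}$,
and draw the sample associated with $\gamma_i$. The bound on $y$ and the
identity $\E\,y(N) = 0$ continue to hold. The integrals in (\ref{onestep})
telescope, which yields
\[
\E\,\I(y,y) = \frac1N\int_0^N\gamma_N\xi\tr + \Oh(1).
\]
The first term on the right has norm at most $8K$.
\end{proof}

\begin{remark}
The construction was suggested by vector balancing walks that keep the
distribution of the discrepancy fixed, such as the Gaussian walk of Liu, Sah,
and Sawhney \cite{LSS}. Here only second moments are compensated. This is
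enough to control $\E\,\I(y,y)$, and it allows the discrepancy to be bounded
independently of $N$.
\end{remark}

\section{Random Mesh Controls}\label{random}
We return to the step control $u$ and its state $x$.

\begin{theorem}\label{weak}
Suppose that Smoothness holds. There is a random mesh control $v$, with
finitely many outcomes, such that $\delta(v) \le ch$ for every outcome and
\begin{equation}\label{weakbound}
\|\E\,x_v(T) - x(T)\| \le ch^2 .
\end{equation}
\end{theorem}

\begin{proof}
Choose $\kappa > 0$, depending only on $n$, $M$, and the upper bound for $T$,
such that $\kappa\|F\| \le 1$. Apply Theorem~\ref{sample} with $d = 1+n+n^2$
and
\[
\xi(\tau) = \big(1,\;\kappa F(h\tau, u(h\tau))\big).
\]
Let $t_j = h\tau_j$, and let $v$ equal $u(t_j)$ on the $j$-th cell. Since $u$
takes finitely many values, $v$ has finitely many outcomes.

We first bound $\delta(v)$. The first component of $y(\tau_j)$ is
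$j - \tau_j$, so $|t_j - jh| \le Lh$. Using in turn the Lipschitz continuity of
$F$ in $t$, the bound on $y(\tau_j)$, and the boundedness of $F$, we obtain
\begin{align*}
\int_0^{jh}F(t,v(t))\,dt &= h\sum_{i\le j}F(t_i,u(t_i)) + \Oh(h) \\
&= \int_0^{t_j}F(t,u(t))\,dt + \Oh(h)
= \int_0^{jh}F(t,u(t))\,dt + \Oh(h).
\end{align*}
The integrals change by $\Oh(h)$ within a cell, so $\delta(v) \le ch$.

To prove (\ref{weakbound}), we let the two trajectories take turns on a common
clock $\sigma \in [0,2T]$. Consider the disjoint intervals
\[
P_j = [\,t_j + (j-1)h,\; t_j + jh\,), \qquad 1 \le j \le N,
\]
and let $t(\sigma)$ be the measure of $[0,\sigma]\setminus\bigcup_jP_j$. Thus
$t(\sigma) = t_j$ on $P_j$, and $t(2T) = T$. Define
\[
\big(g(\sigma,\cdot),\,\tilde{g}(\sigma,\cdot)\big) =
\left\{\begin{array}{ll}
\big(0,\; f(\cdot,u(t_j))\big) & \mbox{if } \sigma \in P_j, \\[.04in]
\big(f(\cdot,u(t(\sigma))),\; 0\big) & \mbox{if } \sigma \notin \bigcup_jP_j,
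\end{array}\right.
\]
and apply Lemma~\ref{expand} with $S = 2T$ and initial state $x_0$. The
solution for $g$ is $x(t(\sigma))$, and its fundamental matrix is
$\Phi(t(\sigma))$. The solution for $\tilde{g}$ ends at $x_v(T)$. The pair
$(a,A)$ of the lemma equals $F(t_j,u(t_j))$ on $P_j$, and it equals
$-F(t(\sigma),u(t(\sigma)))$ elsewhere.

Let $Y$ be the continuous path obtained from $y$ by filling in each jump with
a line segment. The description of $(a,A)$ shows that, up to parametrization,
$(\alpha,\Gamma)$ consists of the last $n+n^2$ components of $(h/\kappa)Y$.
Hence Lemma~\ref{expand} applies with $\epsilon = Lh/\kappa$, and
$\E\,\alpha(2T) = 0$ because $\E\,y(N) = 0$. Along the segment that fills the
jump at $\tau_j$, the integral of $Y\,dY\tr$ equals
$\bar{y}(\tau_j)\xi(\tau_j)\tr$. Therefore $\int Y\,dY\tr = \I(y,y)$. The
$i$-th component of $\int_0^{2T}A\alpha\,d\sigma$ is
$\sum_{l=1}^n\int\alpha_l\,d\Gamma_{il}$, which is $(h/\kappa)^2$ times a sum
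of $n$ fixed entries of $\I(y,y)$. By Theorem~\ref{sample}, its mean is
$\Oh(h^2)$. Since $\Phi(T)$ is not random, (\ref{weakbound}) follows by taking
expectations in (\ref{twoterm}).
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{main}${\rm (c)}]
Let $v$ be the random control of Theorem~\ref{weak}. By
Corollary~\ref{local}, every outcome satisfies $\|x_v - x\|_\infty \le ch$.
Since $\nabla C$ is bounded and Lipschitz continuous,
\begin{align*}
\E\,C(x_v(T)) &\le C(x(T)) + M\|\E\,x_v(T) - x(T)\|
+ \frac{M}{2}\,\E\|x_v(T)-x(T)\|^2 \\
&\le C(x(T)) + ch^2 .
\end{align*}
At least one outcome has an objective value no larger than the mean.
\end{proof}

\section{Reaching the Terminal State}\label{terminal}
Theorem~\ref{weak} places $x(T)$ within $\Oh(h^2)$ of a convex combination of
terminal states, whereas the reachable set need not be convex. By
Corollary~\ref{local}, however, the terminal state is additive over time
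intervals, up to $\Oh(h^2)$ per interval, among controls with
$\delta(v) = \Oh(h)$. A convex combination can therefore be realized by
sharing the time between several controls, provided that the number of
intervals stays bounded. The following published result supplies the bound.

\begin{lemma}[Stromquist and Woodall \cite{SW}]\label{share}
Given $k$ nonatomic Borel probability measures on $[0,T]$ and
$\theta \in [0,1]$, there is a union of at most $k$ intervals to which each of
the measures assigns the value $\theta$.
\end{lemma}

Apply this lemma to the positive and negative parts of the components of an
integrable function $\psi : [0,T] \to \R^k$, after normalizing the parts that
do not vanish. We obtain a union $W$ of at most $2k$ intervals such that
\begin{equation}\label{signed}
\int_W\psi = \theta\int_0^T\psi .
\end{equation}

\begin{proof}[Proof of Theorem~$\ref{main}${\rm (a)}]
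We first construct a control with a bounded number of switch points off the
mesh, and then reduce this number to $n$.

By Theorem~\ref{weak} and Carath\'eodory's theorem, there are mesh controls
$v_0, \ldots, v_l$ with $l \le n$ and $\delta(v_i) \le ch$, and positive
weights $\theta_i$ summing to one, such that
$\sum_i\theta_ix_{v_i}(T) = x(T) + \Oh(h^2)$. By (\ref{additive}),
\begin{equation}\label{convex}
\sum_{i=0}^l\theta_i\int_0^T\psi_{v_i} = \Oh(h^2).
\end{equation}
Let $\psi = (\psi_{v_0}, \ldots, \psi_{v_l})$ and $Q_0 = [0,T]$. For
$i = 0, \ldots, l-1$, apply (\ref{signed}) with the ratio
$\theta_i/(\theta_i + \cdots + \theta_l)$ to the function that equals $\psi$ on
$Q_i$ and vanishes elsewhere. If $W_i$ is the resulting set, put
$E_i = Q_i\cap W_i$ and $Q_{i+1} = Q_i\setminus W_i$. Finally, put $E_l = Q_l$.
By induction on $i$,
\begin{equation}\label{shares}
\int_{Q_i}\psi = (\theta_i+\cdots+\theta_l)\int_0^T\psi
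\quad \mbox{and} \quad \int_{E_i}\psi = \theta_i\int_0^T\psi .
\end{equation}
The sets $W_i$ have at most $4n^2(n+1)$ endpoints in all, which we call cuts.
The cuts divide $[0,T]$ into $\Oh(1)$ intervals, and the interior of each lies
in one of the $E_i$. Let $w$ be the step control that equals $v_i$ almost
everywhere on $E_i$. Each interval contributes at most $2\max_i\delta(v_i)$ to
$\delta(w)$, so $\delta(w) = \Oh(h)$. Applying (\ref{locality}) on each
interval, and then (\ref{shares}) and (\ref{convex}), we obtain
\begin{equation}\label{spliced}
\int_0^T\psi_w = \sum_{i=0}^l\int_{E_i}\psi_{v_i} + \Oh(h^2) = \Oh(h^2).
\end{equation}

Call a cell exceptional if its interior contains a cut, and let $p = \Oh(1)$
be the number of exceptional cells. The cuts divide these cells into $\Oh(1)$
pieces on which $w$ is constant. For the $i$-th piece, let $\ell_i$ be its
length, $\omega_i$ the value of $w$, and
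$b_i = \Phi(t)^{-1}f(x(t),\omega_i)$, where $t$ is the left endpoint of the
cell containing the piece. Consider the polytope of vectors $\ell' \ge 0$ whose
entries sum to $h$ within each exceptional cell and which satisfy
\begin{equation}\label{balance}
\sum_i\ell_i'b_i = \sum_i\ell_ib_i .
\end{equation}
It contains $\ell$, and it is defined by nonnegativity and $p+n$ linear
equations. Hence it has a vertex $\ell'$ with at most $p+n$ positive entries.
Let $v$ be obtained from $w$ by giving the pieces the lengths $\ell_i'$. A cell
with $j$ pieces of positive length has at most $j-1$ switch points in its
interior. Thus $v$ has at most $n$ switch points off the mesh.

The controls $v$ and $w$ agree outside the union $X$ of the exceptional cells.
Since $X$ has measure $\Oh(h)$, we have $\delta(v) = \Oh(h)$. The complement of
$X$ consists of at most $p+1$ intervals, so by (\ref{locality}), the integral
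of $\psi_v-\psi_w$ over the complement is $\Oh(h^2)$. The terms $A_v\alpha_v$
and $A_w\alpha_w$ are $\Oh(h)$, so their integrals over $X$ are $\Oh(h^2)$. By
the Lipschitz continuity of $F$ in $t$ and by (\ref{balance}),
\[
\int_X(a_v-a_w) = \sum_i(\ell_i'-\ell_i)b_i + \Oh(h^2) = \Oh(h^2).
\]
Combining these estimates with (\ref{spliced}) gives
$\int_0^T\psi_v = \Oh(h^2)$. Corollary~\ref{local} now yields
(\ref{mainbound}).
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{main}${\rm (b)}]
Let $v$ be the control from part (a). Suppose that a cell $[t,t+h)$ has a
switch point in its interior, and let $\chi = x_v(t)$. Since $f(\chi,\U)$ is
convex, there is $\omega \in \U$ such that
\[
f(\chi,\omega) = \frac1h\int_t^{t+h}f(\chi,v(s))\,ds .
\]
Replace $v$ by $\omega$ on this cell. For both controls, the state at time
$t+h$ is $\chi + hf(\chi,\omega) + \Oh(h^2)$. The state therefore changes by
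$\Oh(h)$ on the cell and, by Gronwall's inequality, by $\Oh(h^2)$ on
$[t+h,T]$. After at most $n$ such replacements we have a mesh control that
satisfies (\ref{mainbound}).
\end{proof}

\section{Applications}\label{applications}
Smoothness is assumed throughout this section.

\subsection{Switch point optimization}
The first consequence answers the question raised in the Introduction.

\begin{corollary}\label{kswitch}
For every relaxed trajectory $x$ and every $k \ge 1$, there is a step control
$v$ with at most $k$ switch points such that $\|x_v(T)-x(T)\| \le ck^{-2}$.
\end{corollary}

\begin{proof}
If $k \ge n$, apply Theorem~\ref{main}(a) with $N = k-n+1 \ge k/n$. If $k < n$,
use a constant control and the bound $\|x_v(T)-x(T)\| \le 2MT$.
\end{proof}

Suppose that $f$ is affine in the control and that the controls are
constrained to a box or another polytope. Every state of this problem is a
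relaxed trajectory for the vertex set
$\U = \{\omega_0, \ldots, \omega_{q-1}\}$. Hence the control in
Corollary~\ref{kswitch} can be taken to be bang-bang. If $x$ satisfies
Lipschitz continuous terminal constraints, then this control violates them by
$\Oh(k^{-2})$.

The order of the arcs does not have to be known either. For
$0 = s_0 \le s_1 \le \cdots \le s_{k+1} = T$, let $C(s)$ be the objective value
for the control that equals $\omega_{j \bmod q}$ on $(s_j,s_{j+1})$. This is an
objective of the type minimized in \cite{AH}, except that arcs of length zero
are allowed. Every bang-bang control with at most $\lfloor(k+1)/q\rfloor$ arcs
has this form, so Corollary~\ref{kswitch} implies that
\[
0 \le \min_s C(s) - V \le c\,q^2k^{-2}.
\]
This is a statement about the global minimum over $s$. It says nothing about
other local minima.

\subsection{Total variation regularization}
In \cite{AH}, a starting guess is generated by penalizing the total variation
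$\operatorname{TV}(u)$ of the control. Let $V_\rho$ be the infimum of
$C(x_u(T)) + \rho\operatorname{TV}(u)$. Caponigro, Ghezzi, Piccoli, and
Tr\'elat \cite{CGPT} obtained rates for regularized optimal values in problems
with a prescribed terminal state, under hypotheses on controllability and on
the optimal control. For a free endpoint, there is a rate that needs no such
hypotheses.

\begin{corollary}\label{tv}
For $0 < \rho \le 1$, we have
$0 \le V_\rho - V \le (c + 2\operatorname{diam}\U)\,\rho^{2/3}$.
\end{corollary}

\begin{proof}
By Corollary~\ref{kswitch},
$V_\rho \le V + ck^{-2} + \rho k\operatorname{diam}\U$ for all $k \ge 1$. Take
$k = \lceil\rho^{-1/3}\rceil$.
\end{proof}

\subsection{Runge--Kutta discretization and dynamic programming}
Heun's method with one control value per step is given by the map
\[
\Theta(\chi,\omega) = \chi + \frac{h}{2}
\Big[f(\chi,\omega) + f\big(\chi + hf(\chi,\omega),\omega\big)\Big].
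\]
Define discrete value functions by $V^h_N = C$ and
$V^h_j(\chi) = \min_{\omega\in\U}V^h_{j+1}(\Theta(\chi,\omega))$. Let
$V(t,\chi)$ be the optimal value of (\ref{CP}) when the state starts from
$\chi$ at time $t$. This function need not be differentiable.

\begin{corollary}\label{dp}
For all $\chi \in \R^n$ and $0 \le j \le N$, we have
$|V^h_j(\chi) - V(jh,\chi)| \le ch^2$.
\end{corollary}

\begin{proof}
By Smoothness, both $\Theta(\chi,\omega)$ and the exact solution after time
$h$ equal $\chi + hf + \frac12h^2(\nabla_xf)f + \Oh(h^3)$, where $f$ and
$\nabla_xf$ are evaluated at $(\chi,\omega)$. The exact flow over one step has
Lipschitz constant $e^{Mh}$. Hence, for every mesh control, the discrete and
exact terminal states differ by $\Oh(h^2)$. Since $V^h_j(\chi)$ is the minimum
of the discrete objective over the mesh controls on $[jh,T]$, the claim
follows from Theorem~\ref{main}(c) on this interval.
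\end{proof}

\section{Sharpness}\label{examples}
In the following examples, $T = 1$ and $x_0 = 0$. The data are cut off outside
a ball that contains all relaxed trajectories, so Smoothness holds.

\subsection{A singular arc}
Let $\dot{x}_1 = u$, $\dot{x}_2 = x_1^2$, $\U = \{-1,1\}$, and $C(x) = x_2$.
The relaxed solution is the singular arc $x = 0$, and $V = 0$. On an arc of
length $\ell$ with constant control, $x_1$ has slope $\pm1$, so the integral of
$x_1^2$ is at least $\ell^3/12$ and the maximum of $|x_1|$ is at least
$\ell/2$. By the convexity of $\ell \mapsto \ell^3$, every control $v$ with $k$
switch points satisfies
\[
C(x_v(1)) - V \ge \frac{1}{12(k+1)^2}, \qquad
\|x_v\|_\infty \ge \frac{1}{2(k+1)} .
\]
Thus neither exponent in parts (a) and (c) of Theorem~\ref{main} can be
improved, even if all the switch points are free. Since
$\operatorname{TV}(v) = 2k$, the exponent $2/3$ in Corollary~\ref{tv} is also
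attained for this control set.

\subsection{A convex control set}
Let $\U$ be the closed unit disk, $\dot{x}_1 = 1$,
$\dot{x}_2 = -u_1\cos x_1 - u_2\sin x_1$, and $C(x) = x_2$. The optimal control
is $u(t) = (\cos t,\sin t)$, and $V = -1$. A constant control on an interval of
length $\ell \le 1$ decreases $x_2$ by at most
$2\sin(\ell/2) \le \ell - \ell^3/25$. Hence a step control with $k$ switch
points has objective value at least $V + 1/(25(k+1)^2)$. The order two in part
(b) is therefore sharp.

\subsection{The number of free switch points}
Let $\dot{x} = u$ and $\U = \{0, e_1, \ldots, e_n\} \subset \R^n$. The point
$x^* = \frac{h}{n+1}(1, \ldots, 1)$ is reachable. Suppose that $v$ has at most
$n-1$ switch points off the mesh. Form a graph on $\U$ by joining the two
values of $v$ that meet at each of these points. The graph has $n+1$ vertices
and at most $n-1$ edges, so it has a connected component $\{e_i : i \in B\}$
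that does not contain $0$. The control enters and leaves this component only
at mesh points. Hence the sum of the components of $x_v(1)$ with indices in
$B$ is a multiple of $h$. The corresponding sum for $x^*$ is at distance at
least $h/(n+1)$ from every multiple of $h$. It follows that
\[
\|x_v(1) - x^*\| \ge \frac{h}{(n+1)\sqrt{n}} .
\]
Thus part (a) fails if $n$ is replaced by $n-1$, and part (b) fails without
convexity.

\subsection{Dependence on the dimension}
Let $\dot{x} = u$, $\U = \{e_1, \ldots, e_n\}$, $C(x) = \|x\|^2$, and $n = 2N$.
The constant $M$ can be chosen independently of $n$. Here $V = 1/n = h/2$. For
a mesh control, the components of $x_v(1)$ are nonnegative multiples of $h$
that sum to one, so $C(x_v(1)) \ge h$. The gap is at least $h/2 = nh^2/4$.
Hence the constant in part (c) must grow at least linearly with $n$.

\section{Conclusions}
For dynamics that satisfy Smoothness, and in the absence of state constraints,
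piecewise constant controls approximate terminal states and free endpoint
optimal values to second order, however irregular the exact control may be. A
uniform mesh suffices for the optimal value. It also suffices for the terminal
state when the velocity sets are convex. For general compact control sets, $n$
additional switch points suffice and can be necessary. As a consequence,
optimization over $k$ switch points has an approximation error of $\Oh(k^{-2})$
without any knowledge of the switching structure, and a second-order
Runge--Kutta scheme gives a second-order accurate value function. The results
do not assert convergence of the optimal controls themselves, and they do not
provide a method for finding a global minimizer of the discrete problem.

\end{document}
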